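# The critical target size for triangulation schemes in the time optimal control of quantum spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a point target must be enlarged when a minimum time problem is solved by dynamic programming on a triangulation. We consider driftless, bracket generating, right invariant systems on a compact connected Lie group, with control directions that do not span the Lie algebra. The scheme uses barycentric interpolation on a shape regular, quasi-uniform mesh of size $h$ and a time step comparable to $h$. It assigns the value zero to the vertices within distance $\varepsilon$ of the identity. Let $s$ be the least bracket length at which the controls span a subspace of codimension at most one. For $\varepsilon=h^{\theta'}$ we prove that the scheme converges on every such family of meshes if $0<\theta'<s/(2s-1)$, and fails on some family if $\theta'>s/(2s-1)$. When $s\ge2$, the computed cost can tend to that of never reaching the target. On a particular mesh aligned with the brackets, every $\theta'\in(0,1)$ gives convergence. Examples with one, two and many spins are given.

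## 1. Introduction

The time optimal generation of a unitary transformation is a basic problem in NMR spectroscopy [1] and in the geometric approach to quantum circuits [2]. Sridharan and James [3] proposed to solve the associated Hamilton–Jacobi–Bellman (HJB) equation by triangulating the group and using barycentric coordinates as the transition probabilities of a controlled Markov chain [4]. They obtained convergence by the viscosity method [5], under the hypothesis that the discrete solutions attain the boundary condition uniformly. Their theory is set up for a target with smooth boundary. In gate synthesis, and in their examples, the target is a single point. This raises the question of how large a neighbourhood of that point must be declared to be the target for the hypothesis to hold.

The approximation of minimum time functions by dynamic programming goes back to Bardi and Falcone [6]. Colombo and Le [7] obtained error estimates under Lie bracket conditions. Much of this theory lets the ratio of mesh size to time step tend to zero. Akian and Liu [8] treat comparable steps and prove first order convergence, for systems that can move in every direction and under regularity conditions on the target. Liu and Qi [9] prove rates for a Markov scheme on compact Lie groups, with a finite horizon and a Lipschitz terminal cost in place of a target. We know of no earlier determination of the target size needed when brackets are required for controllability.

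A first guess is easy to make. In time $t$, interpolation displaces the chain by about $(ht)^{1/2}$, while brackets of length $r$ can correct a displacement of about $t^r$. If $r$ is the length needed to span the Lie algebra, the two balance at the radius $h^{r/(2r-1)}$. In this article we show that the correct exponent is instead
$$\theta=\frac{s}{2s-1},$$
where $s$ is the length needed to span *all but at most one* direction. A single badly controlled direction is harmless, since a martingale with small steps cannot change sign without passing close to zero. Two such directions allow the mesh to carry the chain around the target.

Our results concern driftless systems with $r\ge2$, regular meshes (Definition 1), a time step comparable to $h$, and a target radius $\varepsilon\to0$.

* The scheme converges if $s=r$ and $\varepsilon\ge K_0h^\theta$ for a suitable constant $K_0$. It also converges if $s=r-1$ and $\varepsilon/(h\log(1/h))^\theta\to\infty$ (Theorem 1).
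* If $s\ge2$, there are regular meshes on which $\varepsilon\le c_0h^\theta$ makes the computed cost tend, away from the identity, to the cost of never arriving (Theorem 2).
* If $s=1$, as for the $SU(2)$ system simulated in [3], no fixed multiple of $h$ suffices on all regular meshes (Theorem 3).
* On a mesh aligned with the brackets, $\varepsilon\ge h^{\theta'}$ suffices for any $\theta'<1$ (Theorem 4).

The probabilistic treatment of numerical diffusion follows [4, 8, 10]. The repulsive effect of tangential noise in the plane is also known: it underlies the example of Gilbarg and Serrin [11], the game of Kohn and Serfaty [12], and the transient zero drift walks of [13]. We show that a regular triangulation can produce this effect against every control.

The article is organized as follows. Sec. 2 describes the system and the scheme. Sec. 3 studies the discrete value function near the target and proves convergence. Sec. 4 constructs meshes on which convergence fails, and Sec. 5 treats aligned meshes. Sec. 6 applies the results to spin systems, and Sec. 7 lists what remains open.

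## 2. Problem Description

### 2.1. System Description

Let $\mathbf G$ be a compact connected group of unitary matrices, of dimension $d$, with Lie algebra $\mathfrak g$. We use the Frobenius norm $\|\cdot\|$, which is invariant under multiplication by $\mathbf G$ on either side. The system is
$$\dot U=X(v)U,\qquad X(v)=\sum_{k=1}^m v_kX_k,\qquad v\in\mathbf V,$$
where $X_k\in\mathfrak g$ and $\mathbf V$ is a compact convex neighbourhood of $0\in\mathbb R^m$. Put
$$\mathfrak g_1=\operatorname{span}\{X_1,\dots,X_m\},\qquad \mathfrak g_{j+1}=\mathfrak g_j+[\mathfrak g_1,\mathfrak g_j].$$
We assume that $\mathfrak g_1\ne\mathfrak g$ and that $\mathfrak g_1$ generates $\mathfrak g$. Define
$$r=\min\{j:\mathfrak g_j=\mathfrak g\},\qquad s=\min\{j:\operatorname{codim}\mathfrak g_j\le1\},\qquad \theta=\frac{s}{2s-1}.$$
Then $s=r$ or $s=r-1$.

Choose an orthonormal basis $Y_1,\dots,Y_d$ with weights $w_1\le\dots\le w_d$ such that $\mathfrak g_j=\operatorname{span}\{Y_i:w_i\le j\}$. Thus $w_d=r$ and $w_{d-1}=s$. We identify $y\in\mathbb R^d$ with $\sum y_iY_i$, and use the coordinates $x=e^y$ near the identity $I$. In these coordinates the system reads
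$$\dot y=f(y,v)=\frac{\operatorname{ad}_y}{e^{\operatorname{ad}_y}-1}X(v).$$
Since $[\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j}$, this convergent power series has the following property:
$$y_{j_1}\cdots y_{j_k}\text{ occurs in }f_i\text{ only if }w_{j_1}+\dots+w_{j_k}\ge w_i-1.\tag{1}$$

### 2.2. Problem Formulation

Let $T(x)$ be the minimum time needed to steer $x$ to $I$. For a discount factor $\lambda>0$ the value function is
$$S(x)=\frac{1-e^{-\lambda T(x)}}{\lambda}.$$

**Definition 1 (Regular family).** A family of triangulations of $\mathbf G$, indexed by a sequence $h\to0$, is *regular* if there is a constant $\Lambda$ with the following property. The barycentric parametrization $F$ of each $d$-simplex by the standard simplex is $C^2$, and
$$\Lambda^{-1}h|\xi|\le\|DF\,\xi\|\le\Lambda h|\xi|,\qquad \|D^2F\|\le\Lambda h^2.$$

Fix $A\ge1$ and take a time step $\Delta t\in[h/A,Ah]$. For a vertex $x$, let $p(x,\cdot\,|v)$ be the barycentric coordinates of the *foot point* $e^{\Delta tX(v)}x$, and write $P_vu(x)=\sum_{x'}p(x,x'|v)u(x')$. Given $\varepsilon=\varepsilon(h)\ge0$, the discrete target $\mathcal T_h$ is the set of vertices with $\|x-I\|\le\varepsilon$. The scheme is
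$$V^h=0\ \text{ on }\mathcal T_h,\qquad V^h=\beta\Big(\Delta t+\min_{v\in\mathbf V}P_vV^h\Big)\ \text{ elsewhere},\qquad \beta=\frac1{1+\lambda\Delta t}.\tag{2}$$
This is the scheme of [3] with unit running cost, read with the barycentric coordinates as transition probabilities. The formulas in [3] also let the chain pause when the control is below full speed. Such pauses would not affect the lower bounds of Sec. 4.

Equation (2) is a fixed point equation for a monotone contraction. If $x_n$ is the controlled chain and $n_*$ is its first entrance time into $\mathcal T_h$, then
$$V^h(x)=\min_{\text{strategies}}\mathbb E_x\,\frac{1-\beta^{n_*}}{\lambda}\in[0,1/\lambda].\tag{3}$$
At every vertex, $V^h\le\beta(\Delta t+P_vV^h)$. Hence, for any strategy and any almost surely finite stopping time $n$,
$$V^h(x)\le\mathbb E_x\Big[\frac{1-\beta^n}{\lambda}+V^h(x_n)\Big]\le\mathbb E_x\big[n\Delta t+V^h(x_n)\big].\tag{4}$$

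We say that the scheme *converges* if $\max|V^h-S|\to0$, the maximum being over the vertices. Throughout, $h$ is sufficiently small. Positive constants $c,C$ may depend on the system, on $\lambda,\Lambda,A$ and on parameters already fixed. They do not depend on $h$, $\varepsilon$, the vertex or the control.

## 3. Convergence of the Approximation

### 3.1. Steering the Markov Chain

We first recall the ball–box theorem in its constructive form. Let $\operatorname{Box}(\tau)=\{e^y:|y_i|\le\tau^{w_i}\text{ for all }i\}$.

**Lemma 1 ([14, 15]).** *For all sufficiently small $\tau>0$, every element of $\operatorname{Box}(\tau)$ is a product of at most $C$ factors $e^{tX_k}$ with $|t|\le C\tau$. Conversely, $T(x)\le\tau$ implies $x\in\operatorname{Box}(C\tau)$.*

By splitting each factor into equal parts, we can write any $g\in\operatorname{Box}(\tau)$ exactly as a product of at most $C(1+\tau/h)$ factors $e^{\Delta tX(v)}$ with $v\in\mathbf V$. The same holds for every $g\in\mathbf G$ with $\tau=\|g-I\|^{1/r}$, since an element far from $I$ is a bounded power of one near $I$. Likewise $T(x)\le C\|x-I\|^{1/r}$.

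For controls $v_0,v_1,\dots$ put
$$g_n=e^{\Delta tX(v_{n-1})}\cdots e^{\Delta tX(v_0)},\qquad \xi_n=g_n^{-1}x_n-x_0,$$
so that $\|\xi_n\|=\|x_n-g_nx_0\|$.

**Lemma 2.** *On a regular family, for any strategy and $1\le n\le h^{-2}$,*
$$\mathbb E\|\xi_n\|^2\le Cnh^2,\qquad \mathbb P\Big(\max_{k\le n}\|\xi_k\|\ge t\Big)\le Ce^{-ct^2/(nh^2)}.$$
*If the controls are deterministic and $\phi$ is smooth on $\mathbf G$, then $|\mathbb E\phi(x_n)-\phi(g_nx_0)|\le C_\phi nh^2$.*

**Proof.** We have $\xi_{k+1}-\xi_k=g_{k+1}^{-1}(x_{k+1}-e^{\Delta tX(v_k)}x_k)$. By Definition 1 and Taylor's formula, this increment has norm at most $Ch$, and its conditional mean has norm at most $Ch^2$. Thus $\xi_k$ is the sum of a martingale with increments $O(h)$ and a term bounded by $Cnh^2\le C(nh^2)^{1/2}$. Orthogonality of martingale increments and Azuma's inequality give the first two estimates. For the last, extend $\phi$ smoothly to the space of matrices, expand about $g_nx_0$, and use $\|\mathbb E\xi_n\|\le Cnh^2$. ∎

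Define
$$W_h(\eta)=\max\{V^h(x):\|x-I\|\le\eta\},$$
with $\max\emptyset=0$. The next lemma reduces convergence to an estimate at one scale.

**Lemma 3.** *For a regular family there is $K_0\ge1$ such that, with $R_0=K_0h^{r/(2r-1)}$,*
$$V^h(x)\le C\|x-I\|^{1/r}+W_h(R_0).\tag{5}$$
*If $\varepsilon\to0$ and $W_h(R_0)\to0$, the scheme converges.*

**Proof.** Suppose $\|x-I\|>R_0$ and put $\tau=\|x-I\|^{1/r}$. Apply at most $C\tau/h$ controls with product $x^{-1}$. By Lemma 2, the new value $\tau'$ of $\|\cdot-I\|^{1/r}$ satisfies
$$\mathbb E\tau'\le(C\tau h)^{1/(2r)}\le\tau/2$$
if $K_0$ is large. Repeat until the distance to $I$ is at most $R_0$. The expected durations are bounded by a geometric series with sum $C\tau$, so (4) gives (5).

For the upper bound on $V^h$, take a control steering $x$ to $I$ in time at most $T(x)+h$. Extend it by zero to a whole number $n$ of steps, and average it over each step. The averages lie in $\mathbf V$, and averaging changes the propagator of each step by $O(h^2)$. Hence $\|g_nx-I\|\le Ch$ and $\mathbb E\|x_n-I\|\le Ch^{1/2}$. Now (4) and (5) give $V^h(x)\le S(x)+o(1)$, uniformly in $x$.

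For the lower bound, take any strategy and put $n=\lceil\sup T/\Delta t\rceil$. With probability $1-o(1)$ we have $\max_{k\le n}\|\xi_k\|\le h^{1/3}$. On this event, $n_*\le n$ implies $\|g_{n_*}x-I\|\le\varepsilon+h^{1/3}$, and therefore
$$n_*\Delta t\ge T(x)-C(\varepsilon+h^{1/3})^{1/r}.$$
This inequality is trivially true if $n_*>n$. By (3), $V^h\ge S-o(1)$ uniformly. ∎

### 3.2. Crossing the Last Direction

When $s=r-1$, the chain can be brought much closer to $I$ than $R_0$. We use manoeuvres that are long enough to correct the first $d-1$ coordinates, and short enough that the last coordinate does not jump across the target.

**Lemma 4.** *Consider a regular family, let $s=r-1$, and put $\nu=h\log(1/h)$. There is $K_1\ge1$ such that, for $K_1\nu^\theta\le\eta\le R_0$,*
$$W_h(2\eta)\le W_h(\eta)+C\Big(\frac{\nu^s}{\eta^{2s-1}}+\eta\Big).$$

**Proof.** Near $I$ write $x=e^Ye^{\zeta Y_d}$ with $Y\in\mathfrak g_s$, and extend $\zeta$ to a smooth function on $\mathbf G$. There are $\zeta_0,b_0>0$ such that, for $|\zeta'|\le2\zeta_0$ and small $\eta$,
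$$\|x-e^{\zeta'Y_d}\|\le b_0\eta\quad\Longrightarrow\quad\|Y(x)\|\le\eta/4,\quad|\zeta(x)-\zeta'|\le\eta/4.\tag{6}$$

Set $\tau=a_0\eta^2/\nu$ and $\mu=\tau^{s+1}$, where $a_0>0$ is chosen below. Then
$$\frac{\tau^s}{\eta}\ge a_0^sK_1^{2s-1},\qquad\frac\mu\eta\le\frac{a_0^rK_0^{2r-1}}{\log^r(1/h)},\qquad\frac h\eta\le\frac1{\log(1/h)}.$$
Once $a_0$ is fixed, take $K_1$ so large that $\tau^s\ge\eta$, and that $\|Y(x)\|\le\tau^s$ whenever $\|x-I\|\le2\eta$. Uniformly in $\eta$ we then have
$$h\le\tau=o(1),\qquad h^2\le\mu=o(\eta),\qquad\tau h=o(\mu).\tag{7}$$

A *round with shift $t$*, where $|t|\le\mu$, starts at $e^Ye^{\zeta Y_d}$ with $\|Y\|\le\tau^s$ and $|\zeta|\le\zeta_0$. It applies controls with product $e^{tY_d}e^{-Y}$. Both factors lie in $\operatorname{Box}(\tau)$, so the round takes time at most $C\tau$. We say that it *fails* if it ends farther than $b_0\eta$ from $e^{(\zeta+t)Y_d}$. By Lemma 2, the probability of failure is at most
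$$Ce^{-c\eta^2/(\tau h)}=Ch^{c/a_0},$$
with $c,C$ independent of $a_0$. Choose $a_0$ so that this is at most $h^3$ for small $h$.

Start within $2\eta$ of $I$ and play one round with shift $0$. If it succeeds, then $\|Y\|\le\eta/4$ and $|\zeta|\le C\eta$. Next play rounds with shift $-\mu\operatorname{sign}\zeta$, as long as none has failed and $\eta/2<|\zeta|\le\zeta_0$. Let $Z_j$ be the value of $|\zeta|$ after $j$ of these rounds, and set $Z_j=0$ after a failure.

By (6) and (7), a successful round of this kind preserves the sign of $\zeta$. The last assertion of Lemma 2 therefore gives, as long as play continues,
$$\mathbb E[Z_{j+1}\mid\text{past}]\le Z_j-\mu+C\tau h+Ch^3\le Z_j-\mu/2.$$
Since $Z_j\ge0$, the expected total number of rounds is at most $C\eta/\mu$. The expected total time is thus at most $C\eta/\tau^s\le C\nu^s/\eta^{2s-1}$.

Play ends with $|\zeta|>\zeta_0$ with probability at most $C\eta$, by the maximal inequality for nonnegative supermartingales. It ends in a failure with probability at most $Ch^3\eta/\mu\le C\eta$. In the remaining case the final point satisfies $\|x-I\|\le\|Y\|+|\zeta|\le\eta$. The lemma follows from (4) and $V^h\le1/\lambda$. ∎

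**Theorem 1.** *Consider any regular family, and let $\varepsilon\to0$. The scheme converges in each of the following cases:*

1. *$s=r$ and $\varepsilon\ge K_0h^\theta$;*
2. *$s=r-1$ and $\varepsilon/(h\log(1/h))^\theta\to\infty$.*

**Proof.** If $\varepsilon\ge R_0$, then $W_h(R_0)=0$. This covers the first case. In the second case, when $\varepsilon<R_0$, sum Lemma 4 over the radii $\eta=2^j\varepsilon\le R_0$, $j\ge0$. Since $W_h(\varepsilon)=0$,
$$W_h(R_0)\le C(\nu^\theta/\varepsilon)^{2s-1}+CR_0\to0.$$
Apply Lemma 3. ∎

In particular, (5) verifies the boundary hypothesis of [3] in both cases.

## 4. Loss of the Boundary Condition

### 4.1. Setup for the Constructions

Our lower bounds rest on a comparison argument.

**Lemma 5.** *Let $\kappa\ge0$. Suppose that $u\ge0$, that $u\ge1$ on $\mathcal T_h$, and that $P_vu\le u+\kappa\Delta t$ for all vertices and controls. Then $V^h\ge(1-u)/(\lambda+\kappa)$.*

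**Proof.** The function $w=(1-u)/(\lambda+\kappa)$ is nonpositive on $\mathcal T_h$, and
$$(1+\lambda\Delta t)w\le w+\frac{\lambda\Delta t}{\lambda+\kappa}\le P_vw+\Delta t.$$
It is therefore a subsolution of the monotone contraction (2). ∎

The Freudenthal triangulation $\mathcal F$ of $\mathbb R^d$ is cut out by the hyperplanes $a_i\in\mathbb Z$ and $a_i-a_j\in\mathbb Z$. Its vertex set is $\mathbb Z^d$, and two vertices of one simplex differ by an element of $\pm\{0,1\}^d$. The next lemma places small distortions of $\mathcal F$ in the group.

**Lemma 6.** *After possibly replacing $Y_1$ by $-Y_1$, there are constants $\delta_0,\Lambda>0$ and a ball $B$ about $0\in\mathbb R^d$ with the following property. Let $\Phi:\mathbb Z^d\to\mathbb R^d$ satisfy $|\Phi(0)|\le\delta_0$ and $\operatorname{Lip}(\Phi-\mathrm{id})\le\delta_0$. For every small $h$ with $1/h\in\mathbb N$, there is a triangulation $\mathcal M_h(\Phi)$ of $\mathbf G$ satisfying the bounds of Definition 1. Its simplices that meet $e^B$ are, in the coordinates $y$, affinely parametrized simplices with vertices $h\Phi(a)$, where $a$ runs over the vertices of a simplex of $\mathcal F$.*

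**Proof.** Take a smooth triangulation $\omega$ of $\mathbf G$ [16, Theorem 10.6] and order its vertices. Identify one $d$-simplex, with its ordering, with
$$\sigma=\{t:d+1\ge t_1\ge\dots\ge t_d\ge0\}-(d,d-1,\dots,1).$$
This is a union of simplices of $\mathcal F$, and $0$ is an interior point. Two equally oriented smooth embeddings of a closed $d$-ball in $\mathbf G$ differ by a diffeomorphism of $\mathbf G$ [17]. After adjusting the sign of $Y_1$, we may thus assume that $\omega(y)=e^y$ on a small ball $4B\subset\operatorname{int}\sigma$.

Take the edgewise subdivision of order $(d+1)/h$ of the whole complex [18]. Up to translation and scaling by $h$, it has finitely many simplex shapes, so it gives a regular family. On $\sigma$ it coincides with $h\mathcal F$.

Let $\chi$ be a smooth cutoff equal to $1$ on $2B$ and supported in $3B$. Let $\psi_h$ be piecewise affine on $h\mathcal F$, with vertex values $\psi_h(ha)=h\chi(ha)(\Phi(a)-a)$. Since $|\Phi(a)-a|\le\delta_0(1+|a|)$, the map $\psi_h$ is $C\delta_0$-Lipschitz. For small $\delta_0$, the map $\mathrm{id}+\psi_h$ is a uniformly bi-Lipschitz homeomorphism, affine on each simplex and equal to the identity outside $4B$. A simplex whose image meets $B$ lies in $2B$. Hence $\omega\circ(\mathrm{id}+\psi_h)$ is the required triangulation. ∎

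Since $\Lambda$ does not depend on $\Phi$, one value of $A$ covers the time step of [3] on all these meshes.

For a vertex $x$ near $I$ and a control $v$, let $x'$ be the next vertex. Write $\Delta\phi=\phi(x')-\phi(x)$ for the increment of a function $\phi$, and put $q=\mathbb P(x'\ne x)$. On $\mathcal M_h(\Phi)$, interpolation reproduces the coordinates $y$ exactly. Hence
$$\mathbb E\Delta y=y(e^{\Delta tX(v)}x)-y(x),\qquad|\Delta y|\le Ch\mathbf 1_{x'\ne x},\qquad\|X(v)\|\le Cq,\tag{8}$$
where the third relation follows from the first two.

Fix an integer $L$, independent of $\Phi$, such that one step near $I$ changes each lattice coordinate by less than $L$. A *colouring* is a map $\operatorname{col}:\mathbb Z^k\to[0,1]$ with $\operatorname{col}(0)=0$, such that $\operatorname{col}(b)=\operatorname{col}(b')$ exactly when $b\equiv b'\pmod L$.

### 4.2. Two or More Missing Directions

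Assume $s\ge2$, that is, $\operatorname{codim}\mathfrak g_1\ge2$. Put $z=(y_{d-1},y_d)$. For a small $\delta>0$, define on $\mathbb R^2$ the functions
$$H(z)=\max(|z_1|,|z_2|,|z_1-z_2|),\qquad Q(z)=H(z)^2+\delta|z|^2,\qquad\pi(z)=\frac{z}{\sqrt{Q(z)}}.$$
Write $a=(b,e)\in\mathbb Z^{d-2}\times\mathbb Z^2$, and let $\mathrm R_t$ be rotation by the angle $t$. Define $\Phi_\delta(b,e)=(b,Z(b,e))$, where
$$Z(b,e)=\begin{cases}H(e)\,\pi\big(\mathrm R_{\delta\operatorname{col}(b)/|e|}\,e\big),&e\ne0,\\[2pt] \delta\,\pi\big(\mathrm R_{\operatorname{col}(b)}(1,0)\big),&e=0.\end{cases}$$
The vertices thus project onto nested strictly convex curves, and neighbouring vertices are staggered along these curves.

**Lemma 7.** *For small $\delta$ we have $|\Phi_\delta(0)|+\operatorname{Lip}(\Phi_\delta-\mathrm{id})\le C\delta$, with $C$ independent of $\delta$. Moreover:*

1. *For any $a\in\mathbb Z^d$ and any simplex of $\mathcal F$, the numbers $Q(Z(a'))-Q(Z(a))$, with $a'$ a vertex of the simplex, are all nonnegative or all nonpositive.*
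2. *There is $c_\delta>0$ such that $|Z(a')-Z(a)|\ge c_\delta$ whenever $0<|a'-a|_\infty<L$.*

**Proof.** The map
$$e\mapsto H(e)\pi(e)-e=e\big[(1+\delta|e|^2/H(e)^2)^{-1/2}-1\big],$$
extended by $0$ at the origin, is homogeneous of degree one and $C\delta$-Lipschitz. Also $|Z(b,e)-H(e)\pi(e)|\le C\delta$, because $\pi$ is homogeneous of degree zero and uniformly Lipschitz on the unit circle. Distinct lattice points are at least a unit apart, so the first assertion follows.

The values of $\sqrt{Q(Z)}$ belong to $\{\delta,1,2,\dots\}$. Two vertices of a simplex satisfy $H(e-e')\le1$, so a simplex uses at most two members of this set, and they are consecutive. No member lies strictly between them, which proves item 1.

If $e\ne e'$, then $|Z(a')-Z(a)|\ge1-C\delta\ge1/2$. If $e=e'$, the colours of $b$ and $b'$ differ. The two vectors then have length at least $c(1+|e|)$ and make an angle between $c/(1+|e|)$ and $1$, with $c$ depending on $\delta$ and the colouring. This proves item 2. ∎

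**Theorem 2.** *Let $s\ge2$, and fix any sufficiently small $\delta>0$. In each of the following cases, $V^h\to1/\lambda$ uniformly outside every neighbourhood of $I$.*

1. *The mesh is $\mathcal M_h(\Phi_\delta)$ and $\varepsilon\le c_0h^\theta$, for a suitable constant $c_0>0$.*
2. *We have $\varepsilon\le h^{\theta'}$ with $\theta'>\theta$, and the mesh is $\mathcal M_h(\Phi)$ for any $\Phi$ with $\sup|\Phi-\Phi_\delta|\le\iota$. Here $\iota=\iota(\theta')>0$ is a suitable constant, and $\Phi$ may depend on $h$.*

Since $T$ is bounded, $\sup S<1/\lambda$. The limit is therefore wrong at every point other than $I$. The second case shows that the failure survives arbitrary displacements of the vertices near $I$ by a small fixed fraction of $h$.

**Proof.** Enlarging the target decreases $V^h$. We may thus assume $\varepsilon=c_0h^\theta$ in the first case, and $\varepsilon=h^{\theta'}$ with $\theta<\theta'<1$ in the second. Then $h/\varepsilon\to0$. We treat both cases together, with $\iota=0$ in the first. We take $\iota\le c_\delta/4$ small enough for Lemma 6 to apply. The constants below do not depend on $\iota$ or $c_0$.

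Let $\rho=(\gamma h)^{1/(2s-1)}$, where $\gamma>0$ is to be chosen, and let $\bar w_i=\min(w_i,s-1)$. Define
$$\varphi(y)=\sum_{i=1}^d\rho^{2(s-\bar w_i)}y_i^2,\qquad\Psi=\varepsilon^2+Q(z)+\varphi(y),\qquad\Omega=\{e^y:\Psi\le\rho^{2s}\}.$$
In $\Omega$ we have $|y_i|\le\rho^{\bar w_i}$ and $|z|\le C\rho^s$, so $\Omega$ shrinks to $I$. Fix a vertex $x\in\Omega$ and a control $v$, and put $R=\Psi(x)^{1/2}\ge\varepsilon\ge h$.

*Step 1: the mean of $\Delta\Psi$.* The constants in this step do not depend on $\gamma$. For small $h$, the arc from $x$ to its foot point satisfies $|y_j|\le2\rho^{\bar w_j}$. By (1), each monomial in $f_i$ satisfies
$$\sum_l\bar w_{j_l}\ge\min\Big(\sum_lw_{j_l},\,s-1\Big)\ge\min(w_i,s)-1.$$
Since $f$ is linear in $X(v)$, it follows from (8) that
$$|\mathbb E\Delta y_i|\le Cqh\rho^{\min(w_i,s)-1}.\tag{9}$$
In particular $|\mathbb E\Delta z|\le Cqh\rho^{s-1}$, because both components of $z$ have weight at least $s$.

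Item 2 of Lemma 7 gives $\mathbb E|\Delta z|^2\ge c_\delta^2qh^2/4$. By the convexity of $H^2$ and by (9),
$$\mathbb E\Delta Q\ge\delta\,\mathbb E|\Delta z|^2-C|z|\,|\mathbb E\Delta z|\ge(c_1-C\gamma)qh^2,$$
where $c_1=\delta c_\delta^2/4$. Similarly,
$$\mathbb E\Delta\varphi\ge-2\sum_i\rho^{2(s-\bar w_i)}|y_i|\,|\mathbb E\Delta y_i|\ge-Cqh\rho^{2s-1}=-C\gamma qh^2.$$
Fix $\gamma$ so that $C\gamma\le c_1/4$ in both estimates. Then
$$\mathbb E\Delta\Psi\ge\tfrac12\mathbb E\Delta Q\ge\tfrac14c_1qh^2.\tag{10}$$

*Step 2: the second moment.* We have $|z|\le CR$, $\rho^{s-\bar w_i}|y_i|\le R$ and $\rho^{s-\bar w_i}\le\rho$. Consequently
$$|\Delta Q|\le ChR\,\mathbf 1_{x'\ne x},\qquad|\Delta\varphi|\le C\rho hR\,\mathbf 1_{x'\ne x}.\tag{11}$$
Let $a,a'$ be the lattice indices of $x,x'$, and put $D=Q(hZ(a'))-Q(hZ(a))$. Then $|\Delta Q-D|\le C\iota hR\,\mathbf 1_{x'\ne x}$. By item 1 of Lemma 7, $\mathbb E|D|=|\mathbb ED|$. Since $\mathbb E\Delta Q\ge0$, this gives
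$$\mathbb E|\Delta Q|\le\mathbb E\Delta Q+C\iota qhR.$$
Combining this with (10) and (11), we obtain
$$\mathbb E(\Delta\Psi)^2\le ChR\,\mathbb E\Delta Q+C(\iota+\rho^2)qh^2R^2\le C\Big(\frac h\varepsilon+\iota+\rho^2\Big)\Psi\,\mathbb E\Delta\Psi.\tag{12}$$
By (11) we also have $|\Delta\Psi|\le C(h/\varepsilon)\Psi$.

*Step 3: the barrier.* Put
$$\alpha=\frac{c_2}{h/\varepsilon+\iota+\rho^2},$$
with $c_2>0$ small. For small $h$ and $\iota$ we have $\alpha\ge1$. If $\alpha|t|\le1/2$, then $(1+t)^{-\alpha}\le1-\alpha t+8\alpha^2t^2$. Apply this with $t=\Delta\Psi/\Psi$. By (12) and the choice of $c_2$,
$$\mathbb E\,\Psi(x')^{-\alpha}\le\Psi(x)^{-\alpha}.$$

On $\mathcal T_h$ we have $|y|\le2\varepsilon$, and hence $\Psi\le C_0\varepsilon^2$. Define $u=(C_0\varepsilon^2/\Psi)^\alpha$ in $\Omega$ and $u=0$ elsewhere. We have just shown that $P_vu\le u$ in $\Omega$.

The function $\Psi^{1/2}$ is uniformly Lipschitz in $y$. A vertex of $\Omega$ reached in one step from outside $\Omega$ therefore has $\Psi^{1/2}\ge\rho^s-Ch\ge\rho^s/2$. Since $\rho^s=(\gamma h)^\theta$, at all vertices
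$$P_vu\le u+(C_1\varepsilon/h^\theta)^{2\alpha},\qquad C_1=2\sqrt{C_0}\,\gamma^{-\theta}.$$
Take $c_0=1/(2C_1)$. In both cases $\mathcal T_h\subset\Omega$ and $u\ge1$ on $\mathcal T_h$. Lemma 5 gives, outside $\Omega$,
$$V^h\ge\frac1{\lambda+\kappa},\qquad\kappa=\frac{(C_1\varepsilon/h^\theta)^{2\alpha}}{\Delta t}.$$

In the first case $\kappa=4^{-\alpha}/\Delta t$, and $\alpha$ grows like a positive power of $1/h$. Thus $\kappa\to0$. In the second case $\alpha\to c_2/\iota$, and $\kappa\to0$ provided that $2c_2(\theta'-\theta)>\iota$. ∎

### 4.3. One Missing Direction

When $s=1$, we confine the interpolation noise in the missing direction to a thin slab around the target. The noise expels the chain from the slab, and the controls bring it back only at a bounded rate.

**Theorem 3.** *Let $s=1$ and $K\ge1$. There are $c_K>0$ and a regular family having $I$ as a vertex such that, if $\varepsilon\le Kh$, then*
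$$\liminf_{h\to0}\ \min_{\|x-I\|\ge\eta}V^h(x)\ge c_K\qquad\text{for every small }\eta>0.$$
*In particular the scheme does not converge, since $S(x)\to0$ as $x\to I$.*

**Proof.** Now put $z=y_d$ and $a=(b,e)\in\mathbb Z^{d-1}\times\mathbb Z$. Fix an integer $J\ge4K$ and a small $\delta\in(0,1/2)$. Use the mesh $\mathcal M_h(\Phi)$ with
$$\Phi(b,e)=\big(b,\ e+\delta\operatorname{col}(b)\mathbf 1_{|e|<J}\big).$$
Each simplex near $I$ lies in the slab $|z|\le Jh$ or in the set $|z|\ge Jh$. Every move from a vertex with $|z|<Jh$ to a different vertex has $|\Delta z|\ge ch$. By (1) and (8),
$$|\mathbb E\Delta z|\le Cqh(|y|+h).\tag{13}$$

Let $\Pi(z)=(1-z^2/(Jh)^2)_+$. Put $u=2\Pi(z)e^{-\alpha|y|/h}$ in $e^B$ and $u=0$ elsewhere, where $\alpha\in(0,1)$ is a small constant. On $\mathcal T_h$ we have $|y|\le2Kh$, so $u\ge\frac32e^{-2K\alpha}\ge1$. Outside $\{|y|\le h^{1/2}\}$ we have $P_vu\le Ce^{-\alpha/\sqrt h}\le h$. It remains to consider vertices with $|y|\le h^{1/2}$.

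Suppose $|z|<Jh$. Then $|z|\le(J-\frac12)h$, so by (13) the foot point is interior to the slab. Hence $x'$ lies in the slab, where $\Pi$ is quadratic, and
$$\mathbb E\Delta\Pi=-\frac{2z\,\mathbb E\Delta z+\mathbb E(\Delta z)^2}{(Jh)^2}\le-cq+Cq\sqrt h.$$
The exponential factor is multiplied by at most $1+C\alpha\mathbf 1_{x'\ne x}$. Thus
$$P_vu\le2e^{-\alpha|y|/h}\big(\Pi(z)-cq+Cq\sqrt h+C\alpha q\big)\le u$$
for small $\alpha$ and $h$.

Suppose $z\ge Jh$; the case $z\le-Jh$ is symmetric. Then $P_vu=0$ unless the simplex containing the foot point lies in the slab. In that case $\Pi(z(x'))\le2(Jh-z(x'))/(Jh)$, so (13) gives $\mathbb E\,\Pi(z(x'))\le C(|y|+h)$. Therefore
$$P_vu\le C(|y|+h)e^{-\alpha|y|/h}\le Ch.$$

Lemma 5 now applies with a constant $\kappa$. Since $u\to0$ uniformly outside each neighbourhood of $I$, we may take $c_K=1/(\lambda+\kappa)$. ∎

Restricting the controls only increases $V^h$. Theorems 2 and 3 therefore also hold for every nonempty compact subset of $\mathbf V$, such as the circle of controls in the simulation of [3].

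## 5. Convergence on Aligned Triangulations

The meshes of Theorem 2 are distortions of $\mathcal M_h(\mathrm{id})$ with arbitrarily small Lipschitz constant. On the undistorted mesh, however, the noise in each coordinate is controlled by the velocity in that coordinate, and a much smaller target suffices.

**Theorem 4.** *On the meshes $\mathcal M_h(\mathrm{id})$, the scheme converges whenever $\varepsilon\to0$ and $\varepsilon\ge h^{\theta'}$ for some fixed $\theta'<1$.*

**Proof.** Fix $\theta''$ with $\max(\theta',1/2)<\theta''<1$. Put $\eta=h^{\theta''}$ and $\mu=(h/\eta)^{1/3}$. For $\tau>0$ define
$$\ell_i=\max(\tau^{w_i},\eta),\qquad|y|_\tau=\max_i|y_i|/\ell_i.$$
We claim that for every $K$ there is $K'$ with the following property. If $\eta\le\tau\le h^{1/(2r)}$ and $|y|_\tau\le K$, then the chain started at $x=e^y$ can be brought to the set $|\cdot|_{\tau'}\le K'$, where $\tau'=\tau\mu^{1/r}$. This takes time $O(\tau)$ and succeeds with probability $1-O(\mu)$.

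First, (1) shows that every monomial in $f_i$ satisfies $\tau\ell_{j_1}\cdots\ell_{j_k}\le\ell_i$. For $k\ge r$ the left side is even at most $\tau^{k+1-r}\ell_i$, which controls the tail of the series. Hence, on any fixed ball of $|\cdot|_\tau$, the maps $\tau f(\cdot,v)$ are uniformly bounded and uniformly Lipschitz in that norm.

Let $y^-$ be obtained from $y$ by setting to zero the coordinates with $\tau^{w_i}<\eta$. Then $e^{\pm y^-}\in\operatorname{Box}(C\tau)$ and $\|e^y-e^{y^-}\|\le C\eta$. Apply $n\le C\tau/h$ controls with product $e^{-y^-}$. By Lemma 1, the exact trajectory from $e^{y^-}$ stays in $\operatorname{Box}(C\tau)$, and it ends at $I$. The exact trajectory from $e^y$ remains within $C\eta$ of it. Its coordinates $\bar y_k$ therefore stay in a fixed ball of $|\cdot|_\tau$, and $|\bar y_n|\le C\eta$.

Stop the chain if it leaves the ball whose radius is larger by one. On the vertices of a simplex, $y_i$ takes at most two consecutive values in $h\mathbb Z$. Given the present vertex and control, $\Delta y_i$ thus has constant sign, and
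$$\mathbb E(\Delta y_i)^2\le Ch|\mathbb E\Delta y_i|\le Ch^2\ell_i/\tau.$$
The martingale part of the $i$th coordinate has total variance at most $Ch\ell_i\le C\mu^3\ell_i^2$. By Doob's inequality, the martingale part of $y$ stays below $\mu$ in $|\cdot|_\tau$ with probability $1-O(\mu)$.

The deterministic displacement in one step is $(Ch/\tau)$-Lipschitz in $|\cdot|_\tau$. On the event above, the discrete Gronwall inequality gives $|y(x_k)-\bar y_k|_\tau\le C\mu$ up to and including the stopping time. The chain is therefore not stopped, and
$$|y_i(x_n)|\le C\eta+C\mu\ell_i\le C\max\big((\tau')^{w_i},\eta\big).$$
This proves the claim.

A vertex within $R_0$ of $I$ satisfies $|y|_\tau\le1$ for $\tau=h^{1/(2r)}$. Since $\mu$ is a fixed positive power of $h$, a bounded number of applications of the claim reduces $\tau$ below $\eta$. At that point $|y|\le C\eta\le\varepsilon$. By (4),
$$W_h(R_0)\le C(h^{1/(2r)}+\mu)\to0,$$
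and Lemma 3 completes the proof. ∎

## 6. Examples

Let $I_x,I_y,I_z$ be the usual basis of $\mathfrak{su}(2)$, with $[I_x,I_y]=I_z$ and cyclic permutations.

**Example 1 (One spin).** The system $\dot U=(v_1I_x+v_2I_z)U$ simulated in [3] has $r=2$ and $s=1$, so $\theta=1$. Take $\mathbf V$ to be a disc. The radius $h\log^2(1/h)$ gives convergence on every regular family. For each fixed $K$, the radius $Kh$ fails on some regular family, and so does the target consisting of the vertex $I$ alone.

**Example 2 (Two spins in a common field).** On $SU(2)\times SU(2)$ let $X_1=(I_x,kI_x)$ and $X_2=(I_y,kI_y)$. Here $k\notin\{0,\pm1\}$ is the ratio of the gyromagnetic constants. Brackets of length two add $(I_z,k^2I_z)$. Those of length three add $(I_x,k^3I_x)$ and $(I_y,k^3I_y)$, and those of length four add $(I_z,k^4I_z)$. The spaces $\mathfrak g_j$ have dimensions $2,3,5,6$, so $r=4$ and $s=3$. The critical exponent is $3/5$, whereas the first guess of Sec. 1 gives $4/7$.

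**Example 3 (One- and two-qubit interactions).** On $SU(2^n)$, $n\ge3$, let the controls be the Pauli strings acting on at most two qubits, multiplied by $\sqrt{-1}$. A bracket with a control enlarges the support of a string by at most one qubit, and every string arises by adding one qubit at a time. Thus $\mathfrak g_j$ is spanned by the strings acting on at most $j+1$ qubits, and $\mathfrak g_{n-2}$ has codimension $3^n$. Hence $s=r=n-1$, and up to constant factors the critical radius is
$$h^{(n-1)/(2n-3)}.$$
For three qubits this is $h^{2/3}$, in dimension $63$. The scheme can then lose the boundary condition even though it is imposed at a number of vertices of order $h^{-21}$.

## 7. Conclusion

For driftless bracket generating systems with $r\ge2$ and a time step comparable to the mesh size, we have determined the exponent of the target radius that guarantees convergence on all regular triangulations. It equals $s/(2s-1)$, where $s$ is the second largest bracket weight, counted with multiplicity. The boundary hypothesis of [3] is therefore a real restriction for point targets. It can be secured by enlarging the target as in Theorem 1, or by aligning the mesh near the identity and enlarging the target as in Theorem 4.

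When $s=r$, the necessary and sufficient radii agree up to constants. When $s=r-1$, they differ by essentially a factor $(\log(1/h))^\theta$, and we have not determined whether a logarithm is needed. The lower bounds concern specially constructed meshes and their perturbations, and do not show that the computation in [3] is inaccurate. The critical radius for other specific meshes, such as Delaunay triangulations of random points, remains open, as does the extension to systems with drift.
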